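# StallBoost: Boosting without knowing the noise rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm **MadaBoost** of Domingo and Watanabe [DW00] adapts to the advantage of its weak learner, and it tolerates random classification noise because it can be run with statistical queries. It does not adapt to the noise rate. The standard remedy is to repeat the boosting process for every rate in a fine grid. For a weak learner with advantage $\gamma$ and tolerance $\tau$, reaching error $\epsilon$ in this way takes about $1/(\epsilon\tau\gamma^2)$ calls, even with the fastest boosters. We ask how many calls are really needed. We first give an algorithm, **StallBoost**, that is told nothing about the noise rate and makes $\widetilde{\mathcal O}(\gamma^{-2}+\tau^{-2/3})$ calls. Next, we implement it with polynomially many noisy examples. Finally, we prove that both terms are necessary, up to logarithmic factors, when the weak learner is an oracle that may remember its earlier calls.

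## 1 Introduction

One attraction of **AdaBoost** [FS97] is that its user need not know the advantage of the weak learner. Domingo and Watanabe [DW00] showed that capping the weights gives an adaptive booster, **MadaBoost**, that also belongs to the statistical query (SQ) model. By a theorem of Kearns [Kea98], it therefore tolerates random classification noise [AL88].

This last step brings in a new unknown parameter. To answer a statistical query from noisy examples, one needs an accurate value of the noise rate $\eta$. Kearns runs the learner once for each value in a grid and keeps the best hypothesis. The best general bound we know is that of Aslam and Decatur [AD98a, AD98b]: for tolerance $\tau$ and a known bound $\eta\le\eta_b$, it is $\mathcal O(\tau^{-1}\log(1/(1-2\eta_b)))$ runs. Boosting lowers the tolerance to about $\epsilon\tau$, so the grid multiplies the number of calls to the weak learner by about $1/(\epsilon\tau)$.

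In this paper we show that this factor can be replaced by an *additive* term $\widetilde{\mathcal O}(\tau^{-2/3})$, where the tilde hides logarithmic factors. This has two consequences.

1. If $\tau\ge\gamma^3$, not knowing the noise rate costs at most logarithmic factors in the number of calls.
2. Taking $\gamma=1/4$, every distribution-free SQ learning algorithm can be made tolerant to noise of unknown rate with $\widetilde{\mathcal O}(\tau^{-2/3})$ runs. This is fewer runs than there are points in the grid.

Our algorithm starts by assuming that there is no noise, and raises its estimate whenever boosting stalls. Its analysis rests on an identity (Lemma 2) with the following meaning. Suppose that the estimate is somewhat too low. Then either one of the weak learner's *queries* yields a useful weak hypothesis, or all the answers are valid for another distribution that has no noise at all.

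Using queries as weak hypotheses is an idea of Bshouty and Feldman [BF02] and of Feldman [Fel12], who also keeps the combined score in a bounded range. Our potential function is that of **AdaBoost**, and bounding the weights to allow an SQ simulation follows [DW00]. To our knowledge, the identity, the resulting bound and the lower bound of Theorem 6 are new.

Other work on noise addresses different questions. Convex potential boosters can fail when run on noisy labels without correction [LS10]. Noise-tolerant weak learners that are not SQ algorithms can be boosted to error close to $\eta$ [KS05, LS08], but in general not below it [KS05]. The noise rate can be estimated from a good model of the label probabilities [LT16], but here no such model is available beforehand. Without noise, the number of calls can be reduced under assumptions on the hypothesis class [AGHM23] or the concept class [PT26]. We make no such assumptions.

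Our results have three limitations. First, the algorithm takes $\gamma$ and $\tau$ as inputs. Secondly, it saves calls rather than examples, and we have not optimized its sample size. Thirdly, the weak learner in our $\tau^{-2/3}$ lower bound remembers its own earlier random choices. The upper bound holds with or without memory.

Section 2 fixes the model. Section 3 presents the algorithm and bounds its calls, and Section 4 implements it from noisy examples. Section 5 proves the lower bounds, and Section 6 lists what remains open.

## 2 Motivation and Our Technical Goal

Let $X$ be a finite set, $D$ a distribution on $X$, and $f:X\to\{-1,1\}$ the target. Our upper bounds do not depend on $|X|$. A *noisy example* is a pair $(x,y)$, where $x$ is drawn from $D$ and $y$ is $f(x)$ flipped independently with probability $\eta<1/2$. We write $\rho=1-2\eta$. The *error* of a hypothesis $h$ is $\Pr_{x:D}\{h(x)\ne f(x)\}$.

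### 2.1 Weak Learning with Statistical Queries

A *query* is a function $\phi:X\times\{-1,1\}\to[0,1]$. For a distribution $Q$ on $X$, put $Q[\phi]=\sum_xQ(x)\phi(x,f(x))$. An answer to $\phi$ is *valid for $Q$* if it is within $\tau$ of $Q[\phi]$.

In one *call*, **WeakLearn** asks at most $q$ queries, one after another, and outputs some $h:X\to\{-1,1\}$. It may be randomized and may keep a state between calls. It is a *$(q,\tau,\gamma)$-weak learner for $f$* if the following holds regardless of earlier calls. For every $Q$ and every way of giving answers valid for $Q$, with probability at least $2/3$,
$$\Pr_{x:Q}\{h(x)=f(x)\}\ge 1/2+\gamma .$$
Nothing is promised about $h$ when the answers are invalid. We assume $q\ge1$ and $\tau\le\gamma\le1/2$; the tolerance can always be decreased.

For an arbitrary way of answering and any $Q$ fixed before the call, the definition gives
$$\Pr\{\text{all answers are valid for }Q,\text{ and }h\text{ has accuracy below }1/2+\gamma\text{ under }Q\}\le 1/3. \tag{1}$$
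To see this, replace each invalid answer by the exact one.

A booster supplies the answers. It may evaluate the queries and hypotheses that it receives.

### 2.2 Guessing the Noise Rate

Let $\theta\in(0,1]$ be a guess for $\rho$. For a function $G(x,y)$, the usual noise correction [Kea98, AD98b] can be written as
$$E_\theta[G]\stackrel{\rm def}{=}\mathbf E\left[\frac{1+1/\theta}{2}\,G(x,y)+\frac{1-1/\theta}{2}\,G(x,-y)\right], \tag{2}$$
where $(x,y)$ is a noisy example. Averaging over the noise gives
$$E_\theta[G]=\sum_xD(x)\big((1-\nu)G(x,f(x))+\nu G(x,-f(x))\big),\qquad \nu\stackrel{\rm def}{=}\frac{1-\rho/\theta}{2}. \tag{3}$$
For $\theta\ge\rho$, this is an expectation under noise of rate $\nu$. We call $\nu$ the *residual noise*. The booster does not know it.

A reweighting with total weight $\epsilon$, as occurs in **MadaBoost**, can magnify the residual noise by $1/\epsilon$. The standard simulation therefore needs $|\nu|=\mathcal O(\epsilon\tau)$. Even with boosters that make only $\mathcal O(\gamma^{-2}\log(1/\epsilon))$ calls [Fre95, BHK09], trying every guess costs about $1/(\epsilon\tau\gamma^2)$ calls.

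Our goal is to improve this in two ways. Progress made under one guess should be kept under the next, and a guess should be usable even when its residual noise is well above the tolerance.

## 3 StallBoost: A New Guessing Scheme

The algorithm maintains a score $F:X\to\mathbb R$, a guess $\theta$, and a cap $M$. The pair $(x,y)$ has weight $e^{-yF(x)}$. Define
$$U=\{x:|F(x)|<\ln M\},\qquad A=E_\theta[1_Ue^{-yF}],\qquad R=E_\theta[1_{X\setminus U}\,e^{-yF}],\qquad W=A+R.$$
Queries are answered according to the weighted average over $U$,
$$P[G]\stackrel{\rm def}{=}E_\theta[1_Ue^{-yF}G]/A .$$
When $\nu\ge0$ and $A>0$, this is an expectation under a probability distribution. The *edge* of a function $u:U\to[-1,1]$ is $P[yu]$.

To each query $\phi$ we attach the function
$$u_\phi(x)\stackrel{\rm def}{=}M^{-2}\big(\phi(x,1)e^{-2F(x)}-\phi(x,-1)e^{2F(x)}\big)\qquad(x\in U).$$
Note that $|u_\phi|\le1$. For $0<\epsilon,\delta<1$, the parameters are
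$$s=\tfrac12\min(\gamma,\tau^{1/3}),\qquad \sigma=\tfrac18\tau^{2/3},\qquad J=\lceil\log_2(20/\epsilon)\rceil,\qquad B=\lceil\log_2(2J/\delta)\rceil .$$

```
Procedure StallBoost
begin
  F ← 0;  θ ← 1;  M ← 2;  count ← 0;
  while M < 20/ε do
    estimate A and R within 1/M;
    if the estimate of R is ≥ 6/M then
      F ← F − (ln 2)·sign(F) outside U;                 % retreat
    else if the estimate of A is ≤ 2/M then
      M ← 2M;  count ← 0;                               % raise the cap
    else
      call WeakLearn, answering each query φ with P[φ] within τ/2;
      let φ_1, ..., φ_k be its queries and h its output;
      φ_0 ← 1;  φ_{k+1} ← the indicator of h(x) = y;
      estimate within s/2 the edges of h and of ±u_{φ_i}, 0 ≤ i ≤ k+1;
      if one of these functions, u, has estimate ≥ 3s/2 then
        F ← F + (s/2)·u on U;  count ← count − 1;       % success
      else
        count ← count + 1;                              % failure
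      if count = B then
        θ ← (1 − 2σ/M²)·θ;  count ← 0;                  % stall
  end-while;
  return sign(F) and θ;
end-procedure.
```

Figure 1: The algorithm **StallBoost**.

In this section we assume that every estimate has the stated accuracy.

**Theorem 1** *Suppose that* **WeakLearn** *is a $(q,\tau,\gamma)$-weak learner for $f$, and let $\eta<1/2$ be arbitrary. With probability at least $1-\delta/2$,* **StallBoost** *stops after at most*
$$T=\mathcal O\left(\frac1{\gamma^2}\ln\frac2\epsilon+\frac{B}{\tau^{2/3}}\ln\frac{2}{\epsilon(1-2\eta)}\right)$$
*calls, its hypothesis has error at most $\epsilon$, and its final guess satisfies $(1-\epsilon^2)\theta\le\rho\le\theta$.*

Let us first see where the exponent comes from, taking $M$ and $\gamma$ to be constants. About $1/s^2$ steps of edge $s$ exhaust the weight. If no query offers such a step, we will show that residual noise $\nu$ disturbs the answers by only about $\nu s$. Guesses may then be spaced $\tau/s$ apart. The sum $1/s^2+s/\tau$ is smallest when $s$ is of order $\tau^{1/3}$.

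Call a state $(F,\theta,M)$ *close* if $0\le\nu M^2\le\sigma$. The next lemma is the main step.

**Lemma 2** *For every close state with $A>0$, there is a distribution $Q$ on $X$ with the following property. If $\phi$ is any query such that the edges of $u_\phi$ and $u_1$ are at most $2s$ in absolute value, then $|Q[\phi]-P[\phi]|\le\tau/2$.*

**Proof.** For $x\in U$ and $y\in\{-1,1\}$, define
$$\kappa_y(x)=\frac1{1-\nu-\nu e^{-2yF(x)}},\qquad g_\phi(x)=\sum_{y}y\,\phi(x,y)\,e^{-2yF(x)}\kappa_y(x).$$
Since $\nu+\nu e^{-2yF(x)}\le2\nu M^2\le2\sigma\le1/4$, we have $1\le\kappa_y\le1+4\sigma$. Also define
$$w(x)=(1-2\nu)\,\kappa_{f(x)}(x)\,e^{-f(x)F(x)}D(x)/A\qquad(x\in U).$$
These weights are nonnegative, not all zero, and independent of $\phi$. We claim that every query satisfies
$$P[\phi]+\nu P[yg_\phi]=\sum_{x\in U}w(x)\,\phi(x,f(x)). \tag{4}$$

Fix $x\in U$ and put $a=e^{-f(x)F(x)}$. Let the subscripts $+$ and $-$ refer to the labels $f(x)$ and $-f(x)$. Thus $1/\kappa_+=1-\nu-\nu a^2$ and $1/\kappa_-=1-\nu-\nu a^{-2}$. By (3), the contribution of $x$ to the left side of (4) is $D(x)/A$ times
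$$(1-\nu)a\phi_++\nu a^{-1}\phi_-+\nu\big((1-\nu)a-\nu a^{-1}\big)\big(a^2\kappa_+\phi_+-a^{-2}\kappa_-\phi_-\big).$$
Here $(1-\nu)a-\nu a^{-1}=a/\kappa_-$. Hence the coefficient of $\phi_-$ is zero. The coefficient of $\phi_+$ is
$$a\kappa_+\big((1-\nu)(1-\nu-\nu a^2)+\nu a^2(1-\nu-\nu a^{-2})\big)=a\kappa_+(1-2\nu).$$
This proves (4).

At each point, $M^{-2}g_\phi-u_\phi$ is a difference of two numbers in $[0,4\sigma]$. For $\phi$ as in the lemma, we therefore have
$$|\nu P[yg_\phi]|\le\nu M^2(2s+4\sigma)\le2s\sigma+4\sigma^2\le\tau/4 .$$
The same holds for the constant query $1$. Let $Z=\sum_{x\in U}w(x)$ and $Q=w/Z$. By (4), $|Z-1|\le\tau/4$ and $|ZQ[\phi]-P[\phi]|\le\tau/4$. Since $0\le Q[\phi]\le1$, the lemma follows. □

The algorithm cannot compute $Q$, which depends on $\eta$. Only its existence is used.

**Lemma 3** *A call made in a close state is a failure with probability at most $1/3$, conditionally on the past.*

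**Proof.** A call is made only when $A>1/M$. Let $Q$ be given by Lemma 2; it is fixed before the call.

Suppose that the call is a failure. Then $h$ and all the functions $\pm u_{\phi_i}$ have edge below $2s$. So Lemma 2 applies to $\phi_1,\dots,\phi_{k+1}$, and all the answers were valid for $Q$. The accuracy of $h$ under $Q$ is
$$Q[\phi_{k+1}]\le\frac{1+P[yh]}2+\frac\tau2<\frac12+s+\frac\tau2\le\frac12+\gamma .$$
Now apply (1). □

A *false alarm* is a stall that occurs in a close state.

**Lemma 4** *Until the first false alarm, the following hold.*

*(1) $0\le\nu<1/2$, and $e^{|F(x)|}\le2M$ for all $x$.*

*(2) $W$ never increases. A retreat lowers it by at least $1/M$, and a success lowers it by at least $s^2/(4M)$.*

*(3) $\sqrt{2\nu}\le W\le20/M$.*

**Proof.** (1) Initially $\nu=\eta$, and $\nu<1/2$ always holds because $\rho>0$. At a stall that is not a false alarm, $\rho/\theta=1-2\nu<1-2\sigma/M^2$. So the new guess still exceeds $\rho$. A success changes $F$ only on $U$, and by less than $\ln2$. A retreat decreases $|F|$ outside $U$, because $M\ge2$.

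(2) Raising the cap does not change $W$. We consider the other three changes.

(Retreat) Here $R\ge5/M$. Let $R_+$ be the part of $R$ coming from pairs with $y=\mathrm{sign}F(x)$, so that $R_+\le1/M$. This part is doubled and the rest is halved. The change in $W$ is $(3R_+-R)/2\le-1/M$.

(Success) Here $A>1/M$ and $P[yu]\ge s$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, the change in $W$ is
$$A\,P[e^{-syu/2}-1]\le A\left(-\frac{s^2}2+\frac{s^2}4\right)\le-\frac{s^2}{4M}.$$

(Stall) By (3),
$$W=\mathbf E_D[\cosh F]-(\rho/\theta)\,\mathbf E_D[f\sinh F].$$
Initially $W=1$, so by induction $W\le1\le\mathbf E_D[\cosh F]$. Thus $\mathbf E_D[f\sinh F]\ge0$, and decreasing $\theta$ does not increase $W$.

(3) The upper bound holds initially. Just before the cap is doubled, $W=A+R\le3/M+7/M$, so the bound also holds just after. By (2) it holds at all other times. For the lower bound, every $a>0$ satisfies $(1-\nu)a+\nu/a\ge2\sqrt{\nu(1-\nu)}\ge\sqrt{2\nu}$. □

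**Proof of Theorem 1.** Divide the run into *blocks* during which $\theta$ and $M$ are constant. Either all states of a block are close or none is. A close block ends only with a false alarm or by raising the cap. Hence, up to the first false alarm, there is at most one close block for each value of $M$. The loop uses at most $J$ values of $M$.

In a close block, $2^{\rm count}$ starts at $1$. By Lemma 3 it is a nonnegative supermartingale, because $\frac13\cdot2+\frac23\cdot\frac12=1$. So it reaches $2^B$ with probability at most $2^{-B}$. The probability of any false alarm is therefore at most $J2^{-B}\le\delta/2$. Assume from now on that there is none.

By Lemma 4, each value of $M$ sees at most $20$ retreats and $80/s^2$ successes.

Next we count stalls. The quantity $\ln(\theta/\rho)$ starts at $\ln(1/\rho)$ and stays nonnegative. Each stall lowers it by at least $2\sigma/M^2$. So at most $(512/\sigma)\ln(1/\rho)$ stalls occur while $M\le32$. For $M\ge64$, Lemma 4 gives $2\nu\le400/M^2<1/2$, and hence
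$$\ln(\theta/\rho)=-\ln(1-2\nu)\le4\nu\le800/M^2 .$$
Each such value of $M$ therefore sees at most $400/\sigma$ stalls.

In each block, failures outnumber successes by at most $B$. The number of blocks is at most $J$ plus the number of stalls. So the algorithm stops, and the number of calls is at most
$$\frac{160J}{s^2}+B\left(J+\frac{400J}\sigma+\frac{512}\sigma\ln\frac1\rho\right).$$
This is the claimed bound.

At the end, $W\le20/M\le\epsilon$. If $x$ is misclassified, then $a=e^{-f(x)F(x)}\ge1$, and so $(1-\nu)a+\nu/a\ge(a+1/a)/2\ge1$. Thus the error is at most $W$. Finally, $0\le1-\rho/\theta=2\nu\le W^2\le\epsilon^2$. □

We remark on the role of the cap. The correction $\kappa_y$ requires a bound on the *ratio* between the weights of the two labels of an instance. The cap of **MadaBoost** bounds weights only from above, which leaves this ratio unbounded. This is why we restrict to $U$, and why we raise $M$ only after the residual noise has been shown to be small.

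## 4 Using StallBoost with Noisy Examples

It remains to produce the estimates. As in the filtering framework, we draw fresh examples whenever they are needed. No upper bound on $\eta$ is required, because sample sizes are computed from the current guess $\theta$.

**Theorem 5** **StallBoost** *can be implemented so that, with probability at least $1-\delta$, the conclusions of Theorem 1 hold and the number of noisy examples is*
$$\mathcal O\left(\frac{qT}{\epsilon^4\tau^2(1-2\eta)^2}\ln\frac{qT}\delta\right).$$
*Each example is processed with $\mathcal O(T)$ operations on real numbers and evaluations of queries or weak hypotheses.*

**Proof.** Every required quantity is either some $E_\theta[G]$ with $|G|\le2M$, or the ratio of such a quantity to $A>1/M$. Before a false alarm, these ratios lie in $[-1,1]$. Additive accuracy $\tau/(20M)$ in numerator and denominator gives accuracy $\tau/4$ in the ratio. This suffices, since $s\ge\tau/2$.

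The random variable in (2) is bounded in absolute value by $2M/\theta$. By the Hoeffding bound, the $i$th estimate can be made with failure probability $\delta/(2i(i+1))$ from $\mathcal O(M^4\tau^{-2}\theta^{-2}\ln(2i/\delta))$ examples.

Compare the run with one in which every inaccurate estimate is replaced by the exact value. The two runs differ with probability at most $\delta/2$, and the proof of Theorem 1 applies to the second. Without a false alarm, it makes $\mathcal O(qT)$ estimates, all with $M<20/\epsilon$ and $\theta\ge\rho$. To evaluate $F(x)$, replay the $\mathcal O(T)$ updates at $x$. □

The returned guess can also be given to another algorithm. If **StallBoost** is run with $\epsilon=\sqrt\xi$, then $E_\theta[\phi]$ is within $\xi/2$ of $D[\phi]$ for every query. Any SQ algorithm with tolerance $\xi$, including **MadaBoost** itself, then needs only one run. The number of calls spent on this preparation is polylogarithmic in $1/\xi$.

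## 5 Why Not Fewer Calls?

In this section the booster has unlimited time and may evaluate queries and hypotheses on all of $X$. Only its examples and calls are counted.

### 5.1 The Tolerance Term

**Theorem 6** *There is a constant $c>0$ with the following property. Let $0<\tau\le1/4$, $m\ge2$, and*
$$1\le n\le c\,(\tau^2\ln m)^{-1/3}.$$
*Let $D$ be uniform on $N=1000m^2$ points. For every booster that uses at most $m$ noisy examples and $n$ calls, there are a target $f$, a rate $\eta\le1/4$, and a $(q,\tau,1/4)$-weak learner for $f$ with $q=\mathcal O(\tau^{-4}\ln m)$, such that the booster's error exceeds $1/8$ with probability at least $3/4$.*

If $\eta$ were known, a constant number of calls to this weak learner would suffice, given enough examples. When it is unknown, every booster with sample size polynomial in $q$ and $1/\tau$ needs $\widetilde\Omega(\tau^{-2/3})$ calls.

The weak learner will release $f$ when the answer to a certain query is right. That answer depends on $\rho$, while the distribution of everything the booster sees beforehand does not. Put
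$$\beta=(32n\ln(20N))^{-1/2},\qquad \omega=40000\,\tau/\beta,\qquad \Theta=\{\tfrac12+j\omega:j=0,1,\dots\}\cap[\tfrac12,1].$$
Then $\beta\le1/16$. For $c$ small enough, we have $n/|\Theta|\le2n\omega\le1/10$ and $\tau\le1/16$.

Fix $f$ and $\rho\in\Theta$. The learner's state is a function $p_i$ on $X$, with $p_0=0$ and $p_i=p_{i-1}+\beta z_i$. If $|p_{i-1}(x)|>1/4$, then $z_i(x)=0$. Otherwise $z_i(x)\in\{-1,1\}$ is drawn, independently for different $x$, with
$$\mathbf E[z_i(x)]=\frac{\beta f(x)}{\rho+f(x)p_{i-1}(x)}. \tag{5}$$
This update is made in the $i$th call, whatever the answers are.

The learner must also handle distributions concentrated on a few points. For this it estimates the distribution in Euclidean norm. (That statistical queries permit such estimates with no loss in the dimension is shown in [FGV15]; we use an elementary version.) Fix functions $r_1,\dots,r_K:X\times\{-1,1\}\to\{-1,1\}$ such that
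$$\Big|\frac1K\sum_jr_j(e)r_j(e')\Big|\le\tau^2\qquad\text{for all distinct labeled points }e,e'.$$
By the Hoeffding bound, random functions work with $K=\mathcal O(\tau^{-4}\ln N)$.

With $p=p_{i-1}$, the $i$th call proceeds as follows. It ends at the first output.

(Step 0) If $|p(x)|>1/4$ for some $x$, output $f$.

(Step 1) Ask all the queries $(1+r_j)/2$. By a fixed rule, choose a distribution $\widehat P$ on $X\times\{-1,1\}$ that agrees with all these answers within $\tau$. If there is none, output the constant $1$. Let
$$H=\{x:\widehat P(x,1)+\widehat P(x,-1)\ge(128\tau)^2\},\qquad V=X\setminus H .$$
Ask $1_V$. If the answer is below $1/8$, output $x\mapsto\arg\max_y\widehat P(x,y)$, breaking ties by a fixed rule.

(Step 2) For each $\theta\in\Theta$, ask $\psi_\theta(x,y)=1_V(x)/\big(4(\theta+yp(x))\big)$, and let $b_\theta$ be the answer. Unless $b_\theta-b_{\theta'}\ge(\theta'-\theta)/200$ for all $\theta<\theta'$ in $\Theta$, output the constant $1$.

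(Step 3) Ask $(1+yz_i(x)1_V(x))/2$, and let $a$ be the answer. Say that $\theta$ *opens* the call if $|2a-1-4\beta b_\theta|\le300\tau$. Output $f$ if $\rho$ opens the call, and the constant $1$ otherwise.

All queries take values in $[0,1]$, and there are at most $q=K+|\Theta|+2$ of them.

**Lemma 7** *This is a $(q,\tau,1/4)$-weak learner for $f$. Moreover, whatever the answers are, at most one $\theta\in\Theta$ opens a call.*

**Proof.** Fix the state and a distribution $Q$, and suppose that the answers are valid for $Q$. An output in Step 0 is correct, so consider Step 1. Regard $Q$ as a distribution on correctly labeled points. Then $\widehat P$ exists, and $v=Q-\widehat P$ satisfies $|\langle r_j,v\rangle|\le4\tau$ for all $j$. Hence
$$\|v\|_2^2\le\frac1K\sum_j\langle r_j,v\rangle^2+\tau^2\|v\|_1^2\le20\tau^2 .$$

Suppose that the call ends in Step 1. If $x$ is misclassified, then $\widehat P(x,f(x))\le\widehat P(x,-f(x))$, which gives $Q(x)\le|v(x,1)|+|v(x,-1)|$. Since $|H|\le(128\tau)^{-2}$, the error under $Q$ is at most
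$$Q(V)+\sqrt{2|H|}\,\|v\|_2\le\frac18+\tau+\frac{\sqrt{40}}{128}<\frac14 .$$

Otherwise $Q(V)\ge1/16$. Since $\theta+yp\le5/4$, we have $Q[\psi_\theta]-Q[\psi_{\theta'}]\ge(\theta'-\theta)/100$ for $\theta<\theta'$. As $\omega\ge400\tau$, the test in Step 2 is passed.

In Step 3, consider $S=\sum_{x\in V}Q(x)f(x)z_i(x)$. The set $V$ was chosen without using $z_i$, so (5) gives $\mathbf E[S]=4\beta Q[\psi_\rho]$. The standard deviation of $S$ is at most
$$\|Q1_V\|_2\le\|v\|_2+\|\widehat P1_V\|_2\le\sqrt{20}\,\tau+128\tau\le133\tau .$$
By Chebyshev's inequality, $|S-\mathbf E[S]|\le266\tau$ with probability at least $3/4$. In that case $|2a-1-4\beta b_\rho|\le269\tau$, and the output is $f$.

For the last statement, once Step 2 is passed, the numbers $4\beta b_\theta$ are at least $4\beta\omega/200=800\tau$ apart. □

Now choose $\rho$ uniformly from $\Theta$ and $f$ uniformly at random. Draw the $m$ examples and $z_1,\dots,z_n$ in advance.

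**Lemma 8** *Conditionally on the $m$ sampled instances being distinct, the pair consisting of $(z_1,\dots,z_n)$ and the noisy sample is independent of $\rho$. Given this pair and $\rho$, the labels of the unsampled instances are independent, with $\mathbf E[f(x)]=p_n(x)/\rho$.*

**Proof.** Given $\rho$, different instances evolve independently. Fix $x$ and a possible path $z_1(x),\dots,z_n(x)$ with $j$ nonzero steps. By (5), the probability of this path together with $f(x)=y$ is
$$\frac12\prod_{i=1}^j\frac12\cdot\frac{\rho+yp_i(x)}{\rho+yp_{i-1}(x)}=2^{-j}\cdot\frac{1+yp_n(x)/\rho}2 .$$
So the path has probability $2^{-j}$ for every $\rho$, and given the path, $f(x)$ has mean $p_n(x)/\rho$. One noisy label of $x$ then has mean $p_n(x)$, which does not involve $\rho$. □

**Proof of Theorem 6.** The sampled instances are distinct except with probability $m^2/N=1/1000$, and we condition on this. Each $p_i(x)$ is a stopped symmetric random walk with step $\beta$. By the maximal form of the Hoeffding bound, some walk leaves $[-1/4,1/4]$ with probability at most
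$$2N\exp\big(-1/(32n\beta^2)\big)=1/10 .$$

Consider a *reference run*, in which the learner always outputs the constant $1$ when it ends in Step 0 or Step 3. This run is determined by the $z_i$, the sample and the booster's coins. By Lemma 8 it is independent of $\rho$. By Lemma 7, the probability that $\rho$ opens one of its calls is at most $n/|\Theta|\le1/10$. If this does not happen and no walk leaves $[-1/4,1/4]$, the real run equals the reference run.

Suppose that no walk leaves the interval. Then $|p_n(x)|/\rho\le1/2$ for all $x$. By Lemma 8, conditionally on $\rho$, the $z_i$, the sample and the coins, the hypothesis of the reference run misclassifies the unsampled instances independently, each with probability at least $1/4$. By Chebyshev's inequality, its error is at most $1/8$ with probability less than $1/100$.

These exceptional probabilities sum to less than $1/4$. By averaging, some fixed $\rho$ and $f$ have the required property, with $\eta=(1-\rho)/2\le1/4$. □

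### 5.2 The Advantage Term

The other term is needed even without noise. This is the classical argument [Fre95; SF12, Section 13.2.2], and we only check that it applies to our weak learners.

**Proposition 9** *Let $\tau\le\gamma\le1/12$, $\epsilon\le1/16$ and $\eta=0$. Suppose that a booster, with bounds on its examples and calls independent of $|X|$, reaches error $\epsilon$ with probability at least $1/2$ for every target and every $(13,\tau,\gamma)$-weak learner. Then it needs $\Omega(\gamma^{-2}\ln(1/\epsilon))$ calls.*

**Proof.** In each call, the learner draws 13 copies of $f$, each correct at each point independently with probability $1/2+3\gamma$. It asks for their accuracies and outputs the copy with the largest answer.

Fix $Q$, and let $Y$ be the accuracy of one copy minus $1/2+3\gamma$. Each centered Bernoulli term has kurtosis at most $3$, so $\mathbf EY^4\le3(\mathbf EY^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,
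$$\Pr\{Y>0\}\ge\frac{(\mathbf E|Y|)^2}{4\,\mathbf EY^2}\ge\frac{(\mathbf EY^2)^2}{4\,\mathbf EY^4}\ge\frac1{12}.$$
Since $(11/12)^{13}<1/3$ and $3\gamma-2\tau\ge\gamma$, this is a $(13,\tau,\gamma)$-weak learner.

Let $f$ be uniformly random and $D$ uniform, and reveal all $13n$ copies used in $n$ calls. The unsampled labels remain independent. By the Bhattacharyya bound, their posterior error probabilities, which are independent and identically distributed, have mean at least $(1-36\gamma^2)^{13n}/4$. As $|X|\to\infty$, the booster's error exceeds half this value with probability tending to one. Hence $(1-36\gamma^2)^{13n}\le8\epsilon$. □

## 6 Concluding Remarks

We have shown that boosting an SQ weak learner under noise of unknown rate, with polynomially many examples, takes $\widetilde\Theta(\gamma^{-2}+\tau^{-2/3})$ calls in the model of Section 2. The booster never restarts, needs no upper bound on the noise rate, and returns an estimate of that rate with its hypothesis.

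Two questions remain. The first is whether the exponent $2/3$ can be lowered for weak learners that start afresh in every call. Our lower bound does not cover them, because Step 2 asks about a function built during earlier calls. The second is whether the same number of calls can be reached with a sample size quadratic in $1/\epsilon$, which is what queries of tolerance about $\epsilon\tau$ give when the rate is known.
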